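\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{proposition}[claim]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Two-Step Proof of the Optimality of the Sequential Probability Ratio Test for Symmetric Bernoulli Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coin has bias $1/2+\eps$ or $1/2-\eps$, and we want to learn which, with few tosses and few mistakes. Whatever the price of a toss, it is optimal to wait until one face leads by a fixed margin. Pabbaraju, Valiant and Verma proved this, and computed the margin, by repairing an arbitrary policy one lattice cell at a time. We obtain their theorems, with the same margins, from a single identity. It follows from Wald's equation and Bayes' rule, and expresses the Bayes risk of any policy through its final lead and final guess alone. Optimizing under the expectation then finishes the proof. This is the method Lerche used for Brownian motion, and it stays exact for the coin because the lead never skips an integer.
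\end{abstract}

\section{Introduction}

A coin shows heads with probability either $1/2+\eps$ or $1/2-\eps$, where $0<\eps<1/2$ is known.\footnote{If $\eps=1/2$, one toss reveals the bias and both optimality statements are trivial.} We may toss it for as long as we like, and must then guess which bias it has. Tosses and wrong guesses are both costly. When should we stop?

The classical answer is Wald's Sequential Probability Ratio Test (SPRT) \cite{Wal45}, which samples until the likelihood ratio leaves a fixed interval. For our coin, this ratio depends only on the \emph{lead}, the number of heads minus the number of tails. The symmetric SPRT is therefore the \emph{linear policy} $\mcP_c$: toss until the lead is $c$ or $-c$, and guess that the coin favors the face that is ahead. (The policy $\mcP_0$ makes an arbitrary guess without tossing.)

Wald and Wolfowitz \cite{WW48} proved that the SPRT is optimal for any pair of simple hypotheses. Pabbaraju, Valiant and Verma \cite{PVV25} gave an elementary proof for the coin, which also identifies the best threshold $c$. They transform an arbitrary policy into a linear one in five steps, using a truncation, the gambler's ruin formulas and a derivative estimate.

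In this paper, we leave the policy as it is and change how its tosses are paid for. Charging one unit per toss is the same, in expectation, as charging $1/(2\eps)$ for each toss that shows the favored face and refunding $1/(2\eps)$ for each toss that does not. A head and a tail now cancel in the cost, just as they do in the likelihood ratio. So only the final lead and guess matter, and the best policy waits for the best lead. Arguments of this shape are due to Lerche \cite{Ler86}; Section~\ref{sec:related} explains what we borrow.

\subsection{Main Results}

We keep the notation of \cite{PVV25}. The \emph{profile} $(\delta,H)$ of a policy $\mcP$ lists its error probabilities $\delta^\pm$ and its expected numbers of tosses $H^\pm$ when the bias is $1/2\pm\eps$. The profile of $\mcP_c$ is written $(\delta_c,H_c)$. For $\beta>0$, the \emph{Bayes risk} of $\mcP$ is
\[
R_{\mcP}(\beta)=(\delta^++\delta^-)+\beta(H^++H^-).
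\]
Policies may be randomized, and may use the whole sequence of past outcomes. We prove both main theorems of \cite{PVV25}.

\begin{theorem}[Optimality of the Linear Policy]\label{thm:pareto}
Let $c\ge0$ be an integer. Every policy with $\delta^++\delta^-<\delta_c^++\delta_c^-$ has $H^++H^->H_c^++H_c^-$.
\end{theorem}

As in \cite{PVV25}, this is deduced from a result about the Bayes risk. To state it, put $\alpha=\frac{1+2\eps}{1-2\eps}$, and for integers $s$ and $k\ge 0$ define
\begin{equation}\label{eq:def}
a_s=\frac{\alpha^s-1}{\alpha^s+1}=\tanh\Big(\frac{s\ln\alpha}{2}\Big),
\qquad
f(k)=a_k\Big(1-\frac{\beta k}{\eps}\Big).
\end{equation}
The function $f$ attains its maximum, since $f(k)\le0=f(0)$ once $k\ge\eps/\beta$.

\begin{theorem}[Optimality for Every Tradeoff]\label{thm:bayes}
Let $\beta>0$, and let $c$ maximize $f$ over the nonnegative integers. Then every policy $\mcP$ satisfies
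\[
R_{\mcP}(\beta)\ \ge\ 1-f(c)\ =\ R_{\mcP_c}(\beta).
\]
\end{theorem}

We also recover the exact interval of $\beta$ on which each $\mcP_c$ is optimal (Lemma~\ref{lem:ranges} and Remark~\ref{rem:closed}).

\section{Related Work}\label{sec:related}

The classical proofs \cite{WW48,ABG49} study the least achievable Bayes risk as a function of the prior. In its dynamic programming form, the argument establishes an optimality equation for this function, reads off the stopping region, and verifies that the resulting policy attains the infimum. The threshold is defined implicitly. Further work is needed to compute it, and to show that every threshold is optimal for some cost (see also \cite{Mat63}). The proof in \cite{PVV25} does both for the coin, by calculating the effect of adding or erasing one stopping point. Our proof needs no optimality equation and compares no intermediate policies.

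A second route is Wald's information lower bound on the expected sample size \cite{Wal45}; see \cite[Appendix~A.8]{Bal26} for a recent refinement that accounts for overshoot of the boundary. Linear policies attain Wald's bound, which gives a short proof of Theorem~\ref{thm:pareto}. However, the bound is too weak for Theorem~\ref{thm:bayes}. It yields $R_\mcP(\beta)\ge1-\max_x f(x)$ with $x$ ranging over the nonnegative \emph{reals}, and this is sharp only for those $\beta$ at which the maximizer happens to be an integer.

The closest earlier work is Lerche's \cite{Ler86,Ler18}. To test the sign of the drift of a Brownian motion, he writes the Bayes risk as the expectation of a function of the stopped position, and stops where that function is smallest. Beibel and Lerche \cite{BL97} develop this into a general method. Morris and Strack \cite{MS19} similarly express the cost of observing a Brownian motion through the final posterior. In discrete time, a walk can in general jump over the minimizer, which leaves a further stopping problem, the generalized parking problem of \cite{WLK94}.

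Our proof is a lattice version of Lerche's argument, and we claim no novelty for the method. What we add are two observations about the coin. First, if one optimizes over the integers, the bound is attained for every $\beta$, so no parking problem remains. Second, the function to be optimized is the product in \eqref{eq:def}, from which the ranges of $\beta$ and Theorem~\ref{thm:pareto} follow by one subtraction. We are not aware of an earlier derivation of the theorems of \cite{PVV25} along these lines.

\section{Preliminaries and Proof Overview}

\subsection{Preliminaries}

Choose a sign $\theta\in\{-1,+1\}$ uniformly at random, and give the coin bias $1/2+\theta\eps$. Write $X_n=+1$ if toss $n$ is heads and $X_n=-1$ otherwise, so that the lead is $S_n=X_1+\dots+X_n$, with $S_0=0$.

A policy makes $T$ tosses and then announces a guess $d\in\{-1,+1\}$ for $\theta$. It may use a random seed that is independent of $\theta$ and of the tosses. Whether $T=n$, and the guess in that case, are determined by the seed and $X_1,\dots,X_n$. The \emph{transcript} of the policy is $(X_1,\dots,X_T;d)$. When $\E[T]<\infty$, the definitions give
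\begin{equation}\label{eq:profile}
\delta^++\delta^-=2\Pr[d\ne\theta]=1-\E[\theta d],
\qquad
H^++H^-=2\,\E[T].
\end{equation}

\subsection{Proof Overview}

Step 1 replaces $T$ in \eqref{eq:profile} by $\theta S_T/(2\eps)$. Step 2 replaces the unknown sign $\theta$ by its posterior mean, which is $a_{S_T}$. Both steps are standard facts, and we include their proofs. The risk is then the expectation of a function of $(S_T,d)$, and $\mcP_c$ always ends at a minimum of that function.

\section{Proof of Optimality of the Linear Policy}

\subsection*{Step 1: Paying for the lead}

\begin{claim}[Wald's Equation]\label{claim:wald}
If $\E[T]<\infty$, then $\E[\theta S_T]=2\eps\,\E[T]$. Moreover, every linear policy has $\E[T]<\infty$.
\end{claim}

\begin{proof}
Given $\theta$, the variable $\theta X_n$ has mean $2\eps$ and is independent of the event $\{T\ge n\}$, which is decided before toss $n$. Hence
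\[
\E[\theta S_T]=\sum_{n\ge1}\E\big[\theta X_n\mathbf 1_{\{T\ge n\}}\big]
=2\eps\sum_{n\ge1}\Pr[T\ge n]=2\eps\,\E[T],
\]
where $\E[T]<\infty$ justifies exchanging sum and expectation. For $\mcP_c$, applying this to $\min(T,n)$ gives $2\eps\,\E[\min(T,n)]\le c$ for all $n$, so $\E[T]\le c/(2\eps)$.
\end{proof}

\subsection*{Step 2: Averaging out the bias}

\begin{claim}[Bayes' Rule]\label{claim:bayes}
If $\E[T]<\infty$, then $\E[\theta\mid\text{\rm transcript}]=a_{S_T}$.
\end{claim}

\begin{proof}
Given $\theta$, a fixed transcript with $h$ heads and $t$ tails has probability $\rho\,(\frac12+\theta\eps)^h(\frac12-\theta\eps)^t$, where the factor $\rho$ comes from the seed and does not depend on $\theta$. The posterior odds of $\theta=+1$ against $\theta=-1$ are therefore $\alpha^{h-t}:1$, and the posterior mean is $a_{h-t}$.
\end{proof}

\subsection*{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
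We may assume $\E[T]<\infty$, as otherwise the risk is infinite. By \eqref{eq:profile} and the two claims,
\begin{equation}\label{eq:identity}
1-R_{\mcP}(\beta)
=\E\Big[\theta\Big(d-\frac{\beta S_T}{\eps}\Big)\Big]
=\E\Big[a_{S_T}\Big(d-\frac{\beta S_T}{\eps}\Big)\Big].
\end{equation}
Since $a_s=\operatorname{sign}(s)\,a_{|s|}$, the last integrand is at most $f(|S_T|)\le f(c)$. For $\mcP_c$ we have $S_T=cd$, so the integrand equals $f(c)$.
\end{proof}

\subsection*{Locating the threshold}

To deduce Theorem~\ref{thm:pareto}, we check that every $c$ maximizes $f$ for some $\beta$. For $k\ge0$, let
\[
l_k=\eps\Big(k+\frac{a_{k+1}}{a_{k+1}-a_k}\Big)^{-1},
\qquad\text{and put } l_{-1}=\infty.
\]

\begin{lemma}[Ranges of $\beta$]\label{lem:ranges}
The sequence $l_k$ decreases strictly to $0$, and $c$ maximizes $f$ if and only if $l_c\le\beta\le l_{c-1}$.
\end{lemma}

\begin{proof}
Since $\tanh$ is strictly increasing and concave on $[0,\infty)$, the fraction $a_{k+1}/(a_{k+1}-a_k)$ is positive and increases with $k$. This gives the first assertion. The second then follows from
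\[
f(k+1)-f(k)=(a_{k+1}-a_k)\Big(1-\frac{\beta}{l_k}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Take $\beta=l_c>0$. By Lemma~\ref{lem:ranges} and Theorem~\ref{thm:bayes},
\[
\beta\big[(H^++H^-)-(H_c^++H_c^-)\big]\ \ge\ (\delta_c^++\delta_c^-)-(\delta^++\delta^-)\ >\ 0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:closed}
By \eqref{eq:identity}, $R_{\mcP_k}(\beta)=1-f(k)$ for every $k$. So $\mcP_c$ is optimal exactly when $l_c\le\beta\le l_{c-1}$. Substituting \eqref{eq:def} gives
\[
l_c=\frac{2\eps\alpha^c(\alpha-1)}{(\alpha^{c+1}-1)(\alpha^c+1)+2c\alpha^c(\alpha-1)},
\]
and these are the breakpoints found in \cite{PVV25}. In particular $l_0=\eps$, so guessing without tossing is optimal exactly when $\beta\ge\eps$.
\end{remark}

\section{Generalizations and Future Work}

The authors of \cite{PVV25} ask whether their proof extends to unequal error weights and nonuniform priors, where the optimality of two-threshold policies is classical \cite{WW48,ABG49}. The proof above extends at the price of one Lagrange multiplier, in the spirit of \cite{MS19}.

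\begin{proposition}[Arbitrary Weights and Priors]
Let $A_\pm,B_\pm>0$. There are integers $i\le0\le j$ such that $R=A_+\delta^++A_-\delta^-+B_+H^++B_-H^-$ is minimized by a policy that stops at the first $n\ge0$ with $S_n\in\{i,j\}$, and whose guess depends only on the final lead.
\end{proposition}

\begin{proof}
Again assume $\E[T]<\infty$. The proof of Claim~\ref{claim:wald} works for each value of $\theta$ separately, so $R=\E[A_\theta(1-\theta d)+B_\theta\,\theta S_T/\eps]$. Conditioning on the transcript gives $R\ge\E[r(S_T)]$, where
\[
r(s)=\min\big\{A_+(1+a_s),\,A_-(1-a_s)\big\}+\frac{s}{2\eps}\big(B_+(1+a_s)-B_-(1-a_s)\big).
\]
Equality holds if the policy guesses $-1$ when the first term of the minimum is smaller, and $+1$ otherwise. Since $\E[a_{S_T}]=\E[\theta]=0$, every real $\lambda$ satisfies
\begin{equation}\label{eq:dual}
R\ \ge\ \E[r(S_T)-\lambda a_{S_T}]\ \ge\ \varphi(\lambda):=\min_{s\in\mathbb Z}\big(r(s)-\lambda a_s\big).
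\end{equation}
Now $|a_s|<1$, and $r(s)\to\infty$ as $|s|\to\infty$. So on each bounded interval, $\varphi$ is a minimum of finitely many affine functions. Taking $s=\pm1$ shows that $\varphi(\lambda)\to-\infty$ as $|\lambda|\to\infty$, so $\varphi$ has a maximizer $\lambda$. The minimizing values of $s$ at this $\lambda$ cannot be all positive or all negative, or a small change in $\lambda$ would increase $\varphi$. Choose minimizers $i\le0\le j$. Stopping on reaching $\{i,j\}$ takes finite expected time, as in Claim~\ref{claim:wald}, and with the guess above it gives equality throughout \eqref{eq:dual}.
\end{proof}

For two arbitrary biases $p_1<p_2$, both steps still apply, with the log-likelihood ratio in place of the lead, and they give a lower bound on the risk. The walk may now jump over its best stopping positions, so the bound need not be attained. It would be interesting to find an equally short argument that handles this overshoot exactly.

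\begin{thebibliography}{WLK94}

\bibitem[ABG49]{ABG49}
K.~J. Arrow, D.~Blackwell, and M.~A. Girshick.
Bayes and minimax solutions of sequential decision problems.
\emph{Econometrica}, 17:213--244, 1949.

\bibitem[Bal26]{Bal26}
A.~Balsubramani.
Instance-dependent sequential limits as an exact information ledger.
arXiv:2610.42133, 2026.

\bibitem[BL97]{BL97}
M.~Beibel and H.~R. Lerche.
A new look at optimal stopping problems related to mathematical finance.
\emph{Statistica Sinica}, 7:93--108, 1997.

\bibitem[Ler86]{Ler86}
H.~R. Lerche.
\emph{Boundary Crossing of Brownian Motion}.
Lecture Notes in Statistics 40, Springer, 1986.

\bibitem[Ler18]{Ler18}
H.~R. Lerche.
From sequential testing to optimal stopping.
Lecture slides, Houston, June 2018.

\bibitem[Mat63]{Mat63}
T.~K. Matthes.
On the optimality of sequential probability ratio tests.
\emph{Annals of Mathematical Statistics}, 34:18--21, 1963.

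\bibitem[MS19]{MS19}
S.~Morris and P.~Strack.
The Wald problem and the relation of sequential sampling and ex-ante information costs.
Working paper, 2019.

\bibitem[PVV25]{PVV25}
C.~Pabbaraju, G.~Valiant, and R.~Verma.
A simple geometric proof of the optimality of the sequential probability ratio test for symmetric Bernoulli hypotheses.
arXiv:2510.15790, 2025.

\bibitem[Wal45]{Wal45}
A.~Wald.
Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16:117--186, 1945.

\bibitem[WLK94]{WLK94}
M.~Woodroofe, H.~R. Lerche, and R.~Keener.
A generalized parking problem.
In \emph{Statistical Decision Theory and Related Topics V}, Springer, 1994.

\bibitem[WW48]{WW48}
A.~Wald and J.~Wolfowitz.
Optimum character of the sequential probability ratio test.
\emph{Annals of Mathematical Statistics}, 19:326--339, 1948.

\end{thebibliography}

\end{document}
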